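\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\real}{\mathbb{R}}

\begin{document}
\title{Scalar topological opinion dynamics with at most three neighbors converges from almost every initial condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Convergence of topological opinion dynamics}
\institute{}
\maketitle

\begin{abstract}
This work studies the continuous-time dynamics in which each agent's scalar opinion is attracted by the $k$ nearest ones. For populations of arbitrary size, convergence was known only for $k=1$. We prove it for $k=2$ and $k=3$, from almost every initial condition, and we describe the limits. For every fixed $k$ and for independent initial opinions with a common density, we also prove a law of large numbers for the cluster sizes, whose limit does not depend on the density. In this limit, a positive fraction of the agents never joins a cluster if and only if $k\ge2$.
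\end{abstract}

\section{Introduction}

People can follow the opinions of only a few others, however large the society they live in. A simple way to model this limitation is to let each of $n$ agents be attracted by the $k$ agents whose opinions are nearest to hers. Such interactions are called {\em topological}, a term borrowed from the study of bird flocks~\cite{Ballerini}. The resulting differential equation appeared in~\cite{Aydogdu} and was analyzed by Ceragioli, Frasca and Rossi~\cite{CFR}. Assuming a conjecture on the existence and uniqueness of solutions, they proved convergence to consensus when $n\le 2k+1$, and convergence to a {\em clusterization} when $k=1$. A clusterization is a state in which every opinion is shared by at least $k+1$ agents. For a large population in which each agent follows a few peers, but more than one, their evidence consisted of simulations, displayed for $k=3$.

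This paper addresses that regime. Our main result, Theorem~\ref{th:main}, states that {\em for $k\le3$, for every $n$ and for almost every initial condition in $\real^n$, all opinions converge}. It also locates the agents that end outside the clusters. Theorem~\ref{th:random} shows that these agents cannot be neglected. For any fixed $k$ and independent initial opinions with a common density, the distribution of the agents among clusters of different sizes has a limit as $n\to\infty$, and this limit is the same for all densities. When $k\ge2$, a positive fraction of the agents joins no cluster. Hence clusterization has probability one for $k=1$, and probability tending to zero for every other fixed $k$. Along the way we settle the conjecture of~\cite{CFR}. It is false as stated, but it holds for every $k$ and almost every initial condition if the equation is not imposed at the switching times.

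The obstacle to convergence is that influence is not reciprocal. In particular, the theorem for cut-balanced systems~\cite{HT}, which covers the classical bounded confidence model, does not apply. Without reciprocity convergence can indeed fail, as the periodic orbits recently found in heterogeneous bounded confidence models show~\cite{ET,HOW}. Our proof rests on a hysteresis effect: an agent who exchanges one neighbor for another is pushed away from the tie between them, so that undoing the exchange requires a large change in the surrounding graph. We use this effect to prove that an agent adjacent to a cluster converges, and then we propagate convergence from one agent to the next.

The closest work after~\cite{CFR} is~\cite{CFPR}. It establishes existence and almost everywhere uniqueness of Krasovskii solutions in any dimension, and convergence of Carath\'eodory solutions for $k=1$. Existence of Carath\'eodory solutions for $k=2$ is studied in~\cite{FR}, and consensus of an asynchronous variant for $n<2k$ in~\cite{RF}. Equilibria other than clusterizations were exhibited in~\cite{CFR}; the new point here is that such states attract open sets for every $k\ge2$. Our construction of generic solutions follows the approach of~\cite{BHT} for the metric model, and our law of large numbers uses the stabilization method of geometric probability~\cite{PY}.

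Section~\ref{sect:model} sets up the model, Section~\ref{sect:anal} contains the results and their proofs, and Section~\ref{sect:outro} comments on them.

\section{Mathematical model}\label{sect:model}

Let $1\le k<n$ and $K=k+1$. Agent $i\in\{1,\dots,n\}$ has an opinion $x_i\in\real$. Her neighborhood $N_i$ consists of the $k$ other agents nearest to her, with ties resolved in favor of the lower index. The dynamics is
\begin{equation}\label{eq:model}
\dot x_i=\sum_{\ell\in N_i}(x_\ell-x_i),
\end{equation}
and its right-hand side is denoted by $F(x)$. We consider distinct opinions, labeled so that $x_1<\dots<x_n$.

A {\em window} is a set $W_a=\{a,\dots,a+k\}$. We define sums, {\em spans} and {\em midpoints} by
$$S_a(x)=\sum_{j\in W_a}x_j,\qquad D_a(x)=x_{a+K}-x_a,\qquad c_a(x)=\frac{x_a+x_{a+K}}2 .$$
The midpoints increase with $a$, and $S_{a+1}-S_a=D_a$. If $c_{a-1}(x)<x_i<c_a(x)$, then $N_i\cup\{i\}=W_a$ and $\dot x_i=S_a(x)-Kx_i$. (For the first and last windows, the inequality that is not defined is omitted.) We then say that $i$ {\em uses} $W_a$, and we let $r_i=a+k-i\in\{0,\dots,k\}$ be the number of her neighbors on the right. Windows are ordered like their users, that is, $r_{i+1}\ge r_i-1$.

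The field $F$ is thus linear on each of the regions cut out by the hyperplanes $\{x_i=c_a(x)\}$, $a<i<a+K$. A {\em regular solution} is a continuous curve $x(t)$, $t\ge0$, with distinct opinions and with the following properties.
\begin{itemize}
\item It meets these hyperplanes at a locally finite set of positive times, and it satisfies~\eqref{eq:model} at all other times.
\item At each meeting it lies on one hyperplane only, and it crosses this hyperplane with both one-sided velocities transversal to it.
\end{itemize}
At a crossing of $\{x_i=c_a(x)\}$, the number $r_i$ changes by one and no other $r_j$ changes. We call this event an {\em up-switch} or a {\em down-switch at $c_a$}, according to whether $r_i$ increases or decreases. Regular solutions do not depend on the tie-breaking rule, and they are preserved by invertible affine changes of the opinion axis. They are bounded and Lipschitz, because the interval spanned by the opinions cannot grow.

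It is convenient to set $y(t)=e^{Kt}x(t)$ and $g_j=y_j-y_{j-1}$. When no argument is shown, $S_a$, $D_a$ and $c_a$ are evaluated at $y(t)$. An agent $i$ using $W_a$ satisfies $\dot y_i=S_a$, and therefore
\begin{equation}\label{eq:gaps}
\dot g_j=\sum_{a:\ y_{j-1}<c_a<y_j}D_a .
\end{equation}
Hence {\em every gap $g_j$ is nondecreasing, and it is constant while $j-1$ and $j$ use the same window}. This refines the order preservation proved in~\cite{CFR}. We will often bound spans through the identities
\begin{equation}\label{eq:span}
D_a=g_{a+1}+\dots+g_{a+K}=2(c_a-y_a)=2(y_{a+K}-c_a).
\end{equation}

\section{Analysis}\label{sect:anal}

We first construct regular solutions and derive properties valid for every $k$. We then prove convergence for $k\le3$, and finally we turn to random initial opinions.

\subsection{Solutions and switches}

Define
\begin{equation}\label{eq:lr}
\lambda_a=S_a-\dot y_a=\sum_{j=1}^{k-r_a}D_{a-j},\qquad
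\rho_a=\dot y_{a+K}-S_{a+1}=\sum_{j=1}^{r_{a+K}}D_{a+j}.
\end{equation}
Every span $D_b$ that appears in $\rho_a$ has $c_b<y_{a+K}$, so~\eqref{eq:span} gives
\begin{equation}\label{eq:rho}
D_b<2(y_{a+K}-y_b)\qquad\text{for every term $D_b$ of $\rho_a$.}
\end{equation}

\begin{lemma}[Hysteresis]\label{lem:switch}
An up-switch at $c_a$ requires $\lambda_a>D_a+\rho_a$. A down-switch at $c_a$ requires $\rho_a>D_a+\lambda_a$.
\end{lemma}
\begin{proof}
The derivative of $2y_i-y_a-y_{a+K}$ is $\lambda_a-\rho_a-D_a$ while $i$ uses $W_a$, and it is $\lambda_a-\rho_a+D_a$ while she uses $W_{a+1}$. \qed
\end{proof}

\begin{proposition}[Generic well-posedness]\label{prop:wp}
For all $k<n$, a regular solution exists from almost every initial condition. It is the only Krasovskii solution, and hence the only Carath\'eodory solution, from that initial condition.
\end{proposition}
\begin{proof}
Start in one of the regions and follow its linear field $Ax$ until a hyperplane is reached. The opinions stay distinct by~\eqref{eq:gaps}. Suppose that the arrival is transversal and on a single hyperplane. By the computation in Lemma~\ref{lem:switch}, the field on the other side is transversal in the same direction. Every Krasovskii solution must then cross immediately, and we repeat the construction in the next region.

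Any other arrival takes place in a finite union $Z_A$ of subspaces of codimension two. Indeed, tangency to $\{hx=0\}$ means $hx=hAx=0$, and if the row vector $hA$ is a multiple of $h$, then the hyperplane cannot be reached at all. The set $Z_A'=\{e^{-sA}z: z\in Z_A,\ s\in\real\}$ is null. If an initial condition leads to such an arrival after finitely many crossings, choose a rational time $q$ just before the arrival. The map $x(0)\mapsto x(q)$ is a local diffeomorphism, since all crossings up to time $q$ are transversal, and $x(q)\in Z_A'$. These initial conditions are therefore covered by countably many null sets.

It remains to exclude that switches accumulate at a finite time $T$. Let $\overline v_i$ and $\underline v_i$ be the upper and lower limits of $\dot x_i$ as $t\uparrow T$, and let $\Delta_i=\overline v_i-\underline v_i$. An agent with finitely many switches has $\Delta_i=0$. The midpoints of $x(T)$ are distinct, so any other agent $i$ eventually alternates up- and down-switches at one midpoint $c_a$, and $\Delta_i=D_a(x(T))>0$. Her down-switches give $2\overline v_i\le\overline v_a+\overline v_{a+K}$, and her up-switches give $2\underline v_i\ge\underline v_a+\underline v_{a+K}$. Thus $2\Delta_i\le\Delta_a+\Delta_{a+K}$ with $a<i$. This is impossible for the smallest index $i$ that maximizes $\Delta_i$. \qed
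\end{proof}

The conjecture in~\cite{CFR} asks for a unique complete {\em semi-classical} solution from every initial condition, that is, a piecewise smooth solution whose right derivative equals $F$ at all times. This cannot hold. For $k=2$ and $x=(-2,-1,0,10,15,20)$, agent $4$ is at $c_3$, and $\lambda_3=28>20=D_3+\rho_3$. From all nearby states with $x_4<c_3(x)$, agent $4$ must therefore make an up-switch. At that instant the tie-breaking rule selects her old window, so $F$ differs from the right derivative.

From now on, all solutions are regular.

\subsection{Dynamical properties}

A window is a {\em clique} if all its members use it. Equivalently, its diameter is smaller than the gaps adjacent to it.

\begin{lemma}[Cliques]\label{lem:clique}
A clique remains a clique forever, and its members converge to their average opinion, which is constant.
\end{lemma}
\begin{proof}
By~\eqref{eq:gaps}, the gaps $g_j$ inside a clique are constant and the adjacent ones are nondecreasing. The velocities $\dot x_i$ of its members sum to zero. \qed
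\end{proof}

Let $R_i(t)$ be the distance from $x_i(t)$ to the opinion of her farthest neighbor. We call agent $i$ {\em free} if $\inf_t R_i(t)>0$, and {\em clustered} otherwise.

\begin{proposition}[Clusters]\label{prop:clusters}
Every clustered agent converges, and at least $k$ other agents converge to the same limit.
\end{proposition}
\begin{proof}
Suppose $R_i(t_0)\le\eta$, and let $I_j$ be the closed interval with center $x_i(t_0)$ and radius $3^j\eta$. Assume that a set $C$ of at least $K$ agents lies in $I_j$. As long as no other agent is in $I_{j+1}$, the members of $C$ have all their neighbors in $C$, and so they stay in $I_j$. As soon as another agent is in $I_{j+1}$, we add her to $C$ and increase $j$ by one. Starting from $j=0$ and from the window used by $i$, we see that this window stays in $I_n$ forever. Apply this fact along a sequence of times at which $R_i\to0$ and $i$ uses the same window. \qed
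\end{proof}

We call {\em cluster} a maximal set of clustered agents with a common limit. It consists of at least $K$ consecutive agents, who eventually have all their neighbors in it. The solution converges to a clusterization if and only if there are no free agents.

For a given solution, there is $\delta>0$ such that every window containing a free agent always has diameter at least $\delta$ in the variables $x$. An agent $i$ who uses such a window with $r_i=0$ or $r_i=k$ moves in a fixed direction with speed at least $\delta$. By boundedness, there is a constant $L$ with the following property.
\begin{itemize}
\item[(A)] The state $r_i=0$, or the state $r_i=k$, lasts at most a time $L$ if the window used by $i$ in that state contains a free agent.
\end{itemize}
In particular, the first and the last agent are clustered.

Let $\Omega$ be the set of limit points of $x(t)$ as $t\to\infty$, which is compact and connected. A {\em limit trajectory} is a locally uniform limit $z:\real\to\Omega$ of shifts $x(t_\nu+\cdot)$ with $t_\nu\to\infty$. By the Arzel\`a--Ascoli theorem, every point of $\Omega$ is the value $z(0)$ of a limit trajectory. Fast switching could in principle make $z$ follow an average of several fields. The next lemma excludes this.

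\begin{lemma}[Limit trajectories]\label{lem:limit}
Let $z$ be a limit trajectory. For almost every $s$ there are indices $a_1\le\dots\le a_n$ such that, at time $s$ and for all $i$,
$$i\in W_{a_i},\qquad c_{a_i-1}(z)\le z_i\le c_{a_i}(z),\qquad \dot z_i=S_{a_i}(z)-Kz_i .$$
\end{lemma}
\begin{proof}
For almost every $s$, the derivative $v=\dot z(s)$ exists, and $2v_i=v_a+v_{a+K}$ whenever $z_i(s)=c_a(z(s))$. Fix such an $s$. It suffices to show that $\dot x(t_\nu+\sigma)\to v$ as $\nu\to\infty$ and $\sigma\to s$, away from switching times, because we can then pass to a subsequence along which all windows are fixed.

Let $M_i$ be the corresponding upper limit of $\dot x_i(t_\nu+\sigma)-v_i$. Suppose that $M=\max_i M_i>0$, and let $i$ be the smallest index with $M_i=M$. Along a subsequence there are $\sigma_\nu\to s$ such that $\dot x_i(t_\nu+\sigma_\nu)\to v_i+M$ and $i$ uses the same window $W_a$ at these times. Until her next down-switch at $c_{a-1}$, we have $\dot x_i\ge S_a(x)-Kx_i$. The waiting time for this switch must tend to zero, since otherwise the right derivative of $z_i$ at $s$ would be at least $v_i+M$. Hence $z_i(s)=c_{a-1}(z(s))$ and $2v_i=v_{a-1}+v_{a+k}$.

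Just before the switch, $\dot x_i$ is close to $v_i+M$ and $2\dot x_i<\dot x_{a-1}+\dot x_{a+k}$. In the limit, $2M\le M_{a-1}+M_{a+k}$. So $M_{a-1}=M$, which contradicts the choice of $i$. Lower limits are treated symmetrically. \qed
\end{proof}

\subsection{Special cases $k\le3$}

We prove convergence from left to right. The first lemma passes from a free agent to her successor.

\begin{lemma}[Propagation]\label{lem:prop}
Let $k\in\{2,3\}$. If agent $j$ is free and $x_1,\dots,x_j$ converge, then $x_{j+1}$ converges.
\end{lemma}
\begin{proof}
The first $j$ coordinates are constant on $\Omega$. Consider the closed sets $\{p\in\Omega:S_a(p)=Kp_j\}$, for the windows $W_a$ containing $j$. They cover $\Omega$, by Lemma~\ref{lem:limit} and continuity. They are disjoint, because the sums of these windows differ by at least $\delta$. Thus one of them is the whole of $\Omega$, and its index $a$ is the index $a_j$ of Lemma~\ref{lem:limit}. Since $W_a$ has positive diameter and average $p_j$, agent $j$ is not one of its endpoints. If $W_a$ ends at $j+1$, the equation $S_a(p)=Kp_j$ determines $p_{j+1}$, and we are done.

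The remaining case is $k=3$ and $a=j-1$. Shift the indices so that $j=1$. We have $p_0<p_1$, so we can normalize the opinions to have $p_0=0$ and $p_1=1$. Then, on $\Omega$,
$$p_2+p_3=3,\qquad 1\le p_2\le\tfrac32,\qquad p_4\ge2,\qquad S_0(p)=4,\qquad S_1(p)=4+p_4,$$
where the third relation is $p_1\le c_0(p)$. On a limit trajectory $z_2+z_3$ is constant, so $S_{a_2}(z)+S_{a_3}(z)=12$ and $S_{a_2}(z)\le6$ almost everywhere. Since $a_2\ge a_1=0$, the inequality $z_4>2$ forces $a_2=0$, and thus
$$\dot z_2=4-4z_2,\qquad z_4\ge2z_2 .$$
Suppose $z_2(0)>1$ and $z_4(0)>2$. Going backward in time, $z_2$ increases and $z_4\ge2z_2(0)>2$. The displayed relations then persist for all negative times and $z_2$ is unbounded, which is impossible. Hence $p_4=2$ at every point of $\Omega$ with $p_2>1$.

Now let $x_2\to\theta\in(1,\frac32)$ along a sequence of times tending to infinity. Then $x_4\to2$, so eventually $x_2>c_0(x)$ and $\dot x_2\ge S_1(x)-4x_2\to6-4\theta>0$. Therefore $x_2$ eventually crosses each such level $\theta$ only upward, and it cannot converge to $\theta$. It converges to $1$ or to $\frac32$, and the limit satisfies
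\begin{equation}\label{eq:patterns}
(p_0,\dots,p_3)=(0,1,1,2)\quad\text{or}\quad(p_0,\dots,p_4)=(0,1,\tfrac32,\tfrac32,2).
\end{equation}
This completes the proof. \qed
\end{proof}

It remains to pass from a cluster to the next free agent. In the next three lemmas we shift the indices so that {\em agent $0$ is clustered and agent $1$ is free}, and we consider only large times. Then $r_0=0$ and, after decreasing $\delta$, we have $g_1\ge\delta e^{Kt}$. Lemma~\ref{lem:switch} will be applied at each switch without further mention.

\begin{lemma}[First free agent, $k\le2$]\label{lem:k2}
If $k=1$, this situation does not occur. If $k=2$, then $x_1$ converges.
\end{lemma}
\begin{proof}
At a switch $r_1:k\to k-1$ we would have $y_K-y_1=g_1$. Then~\eqref{eq:rho} gives $\rho_0<2kg_1\le(2+k)g_1<D_0+\lambda_0$, so the switch is impossible. By~(A), we conclude that $r_1<k$ at all large times. For $k=1$ this contradicts~(A).

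Let $k=2$. If $r_1=0$, then $\dot x_1<0<-\dot x_0$. If $r_1=1$, then $x_1>c_{-1}(x)$ gives $\dot x_1=x_0+x_2-2x_1<x_0-x_{-1}\le-\dot x_0$. So $x_0+x_1$ is eventually decreasing. \qed
\end{proof}

For $k=3$, the states are described by
\begin{align}
r_i\ge1&\iff y_i>c_{i-3}\iff g_{i+1}<g_{i-2}+g_{i-1}+g_i,\nonumber\\
r_i\ge2&\iff y_i>c_{i-2}\iff g_{i+1}+g_{i+2}<g_{i-1}+g_i,\label{eq:states}\\
r_i=3&\iff y_i>c_{i-1}\iff g_{i+1}+g_{i+2}+g_{i+3}<g_i,\nonumber
\end{align}
with equality at the corresponding switches. We will use the following rule.
\begin{itemize}
\item[(B)] The state $r_i=0$ cannot be left while $r_{i-3}\ge2$.
\end{itemize}
Indeed, let $a=i-3$. At the switch we would have $D_a=2(y_i-y_a)$. If $r_a=3$, then $\lambda_a=0$. If $r_a=2$, then $c_{a-1}>y_a$ and $\lambda_a=D_{a-1}=2(y_i-c_{a-1})<D_a$.

We call a switch $r_4:1\to2$ {\em tight} if it occurs with $r_2\ge2$ and $r_6\ge1$. Such a switch requires $r_2=2$ and $D_1>D_2+D_3$, that is, $g_2>g_6+D_3$. In particular,
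\begin{equation}\label{eq:tight}
g_2>g_4+g_5+g_6=g_3+2g_4\qquad\text{at a tight switch.}
\end{equation}

\begin{lemma}[Switches of agent 4]\label{lem:tight}
Let $k=3$, and suppose that $r_2\ge2$ on an interval $J$.
\begin{enumerate}
\item Let $t'\in J$ be a switch $r_4:1\to2$ that is not tight, and let $r_4\ge2$ on $(t',t'')\subset J$. If $r_6$ first leaves $0$ at $\tau\in(t',t'')$, then $r_6=1$, $r_7=0$ and $D_3<D_1+D_2$ on $(\tau,t'')$.
\item If $r_4$ passes from $1$ to $3$ during $J$, and $W_4$ is never a clique, then $J$ contains a tight switch.
\end{enumerate}
\end{lemma}
\begin{proof}
Claim~1: At $t'$ we have $r_2=2$ and $D_1>D_2$, that is, $g_2>g_6$. We also have $g_3+g_4=g_5+g_6$. On $(t',\tau)$, agents $4,5,6$ all use $W_3$, so $g_5$ and $g_6$ are constant and $g_2>g_6$ persists. Hence $\rho_1=D_2<D_1$, and no down-switch at $c_1$ occurs. By~(B), $r_3=1$ at $\tau$. Therefore $r_3=1$ and $r_2=2$ on the whole of $(t',\tau)$, and $g_3$ is constant there. At $\tau$ we thus have
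$$g_3<g_5+g_6,\qquad g_2+g_3<g_4+g_5,\qquad g_7=g_4+g_5+g_6,$$
and consequently
$$D_1+D_2-D_3-D_4=(g_2+g_3-g_4-g_5)+(g_3-g_5-g_6)-2g_6-g_8<0$$
whenever agent $8$ exists. Since the switch at $\tau$ requires $D_1+D_2>D_3+\rho_3$, we get $r_7=0$. By~(B), this state persists until $t''$. As $\rho_3=0$, the state $r_6=1$ persists too, and $g_7$ is constant. So $D_1+D_2-D_3=g_2+2g_3+g_4+g_5-g_7$ remains positive.

Claim~2: Take the last switch $r_4:1\to2$ before $r_4$ reaches $3$. Since $r_4=3$ implies $r_6\ge1$, if this switch were not tight, Claim~1 would give a time with $r_4=3$ and $r_7=0$. Then $W_4$ would be a clique. \qed
\end{proof}

\begin{lemma}[First free agent, $k=3$]\label{lem:k3}
If $k=3$, then $x_1$ converges.
\end{lemma}
\begin{proof}
We write $o$ for any quantity that is $o(e^{4t})$, and hence negligible with respect to $g_1$. Let
$$\varepsilon=3g_0+2g_{-1}+g_{-2}=o,\qquad w=g_3+g_4,\qquad H=2g_1-g_3-2g_4-g_5 .$$
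Since $r_0=0$, we have
\begin{equation}\label{eq:l0}
\lambda_0=3g_1+2g_2+g_3+\varepsilon,\qquad \lambda_0-D_0-D_1=H+\varepsilon .
\end{equation}
Similarly, $\lambda_{-1}=2g_1+g_2+o$ and $\lambda_{-2}=g_1+o$.

\smallskip\noindent
{\em Step 1: eventually $r_1\ge2$ and $r_4\ge1$.}
A switch $r_1:0\to1$ is impossible, because it would have $D_{-2}>2g_1>\lambda_{-2}$. By~(A), eventually $r_1\ge1$. In the state $r_1=1$ we have $e^{4t}\dot x_1=g_2-2g_1-g_0\le-g_1+o$, so this state cannot last forever. To prove that eventually $r_1\ge2$, it is then enough to exclude a switch $r_1:1\to2$ at a large time $t_0$.

At such a switch, $g_2+g_3=g_0+g_1$ and $\rho_{-1}<\lambda_{-1}-D_{-1}\le g_1+o$. Since $D_0>2g_1$, this forces $r_3=0$. While $r_3=0$ we have $\rho_{-1}=0$, so $r_1$ cannot decrease. By~(A), $r_3$ leaves $0$ at a time $t_1\le t_0+L$. Gaps are nondecreasing, so at that time $g_2+g_3\ge\delta e^{-4L}e^{4t_1}$. At $t_1$ we also have $g_4=g_1+g_2+g_3$, and thus
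$$\rho_0<\lambda_0-D_0=g_1-g_3+\varepsilon<g_1+2(g_2+g_3)<D_1 .$$
Therefore $r_4=0$ and $\lambda_0>D_0$ at $t_1$.

From then on, as long as $r_1\ge2$, rule~(B) keeps $r_4=0$. Then $\rho_0=0$ keeps $r_3=1$, the gap $g_4$ is constant, and $\lambda_0-D_0=2g_1+g_2-g_4+\varepsilon$ stays positive. A switch $r_1:2\to1$ would require $D_0=\rho_{-1}>D_{-1}+\lambda_{-1}\ge\lambda_0$, where the last inequality holds because $r_{-1}\le1$. So this switch never occurs and $r_4=0$ forever, contradicting~(A).

We have shown that eventually $r_1\ge2$. Then $r_4\ge1$ by~(A) and~(B).

\smallskip\noindent
{\em Step 2: eventually $r_1=2$.}
Otherwise, by~(A), there are arbitrarily late bounded maximal intervals $(t_0,t_1)$ on which $r_1=3$. At both endpoints,
$$g_1=g_2+w,\qquad D_0=2g_1,\qquad H=2g_2+g_3-g_5 .$$
At $t_1$ we need $\rho_0>5g_1+2g_2+g_3$. By~\eqref{eq:rho}, each term of $\rho_0$ is smaller than $2g_1$, so $r_4=3$. The bound $\rho_0\le3g_1+3(y_7-y_4)$ gives $y_7-y_4>2g_1/3$. As this happens at arbitrarily late times, $W_4$ is never a clique. Moreover, $\rho_0<D_1+4g_1=5g_1+g_5$ gives $H(t_1)<0$.

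We next estimate $\dot H$ on $(t_0,t_1)$ by means of~\eqref{eq:gaps}. First,
$$\dot g_1=\lambda_0+D_0>4g_1+3g_2+2g_3+g_4 .$$
Only $c_1,\dots,c_4$ can contribute to $\dot g_3+2\dot g_4+\dot g_5$. By~\eqref{eq:span}, their contributions are respectively at most
$$2(g_2+w+g_5),\quad \max\{4w,\,2w+2g_5\},\quad \max\{4g_4,\,2g_4+2g_5\},\quad 2g_5 .$$
Since $r_4\ge1$, we have $g_5<g_2+w$. The two maxima are thus at most $4w+2g_2$ and $4g_4+2g_2+2g_3$, and the total is at most $6g_2+8g_3+10g_4+4g_5$. Hence $\dot H\ge4H$, which implies that $H<0$ on the whole of $[t_0,t_1]$.

If $r_4\ge2$ at $t_0$, the up-switch and~\eqref{eq:l0} give $H+\varepsilon>D_2>w+g_5$. Adding $H=2g_2+g_3-g_5$, we get $2H+\varepsilon>g_1$, so $H>0$. If instead $r_4=1$ at $t_0$, then Lemma~\ref{lem:tight} provides a tight switch in $(t_0,t_1)$. There $g_1>g_2+w$ and $g_2>g_5$, so again $H>0$. Both cases are contradictory.

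\smallskip\noindent
{\em Step 3: eventually $r_2$ does not switch between $1$ and $2$.}
By Step~2, we now have $\dot g_1=\lambda_0$ and
\begin{equation}\label{eq:xi}
-g_0<\xi<g_4,\qquad\text{where }\xi=g_1-g_2-g_3 .
\end{equation}
Suppose that there are arbitrarily late bounded maximal intervals $(t_0,t_1)$ on which $r_2\ge2$. At both endpoints, $w=g_1+g_2$.

At $t_1$ we need $\rho_0>5g_1+4g_2+g_3+\varepsilon$. If $r_4=1$, then $\rho_0<2g_2+2w$. If $r_4=2$, then $g_5+g_6<w$ and $\rho_0<g_2+4w$. In both cases~\eqref{eq:xi} gives $\rho_0<4g_1+5g_2<5g_1+4g_2+g_0$, which is too small. So $r_4=3$ at $t_1$, and $\rho_0\le g_2+3w+3(y_7-y_4)$ gives $y_7-y_4>2g_1/3$. It follows that $R_4$ does not tend to zero. Thus agent $4$ is free and $W_4$ is never a clique. By~(B), we also have $r_5\ge1$ on $(t_0,t_1)$.

At $t_0$ we have $H<g_3$. If $r_4\ge2$, the up-switch would give $g_3+\varepsilon>D_2$, that is, $\varepsilon>y_6-y_3\ge\delta e^{4t}$. So $r_4=1$ at $t_0$.

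By Lemma~\ref{lem:tight}, there is a first tight switch $t_*\in(t_0,t_1)$. Let $\sigma\ge t_0$ be minimal such that $r_4=1$ on $(\sigma,t_*)$. No up-switch at $c_1$ occurs on this interval, because at such a switch $c_0>y_1$, $c_1\ge y_2$ and $c_2>y_4$ would give
$$\lambda_1=D_0<2(y_4-y_1)<D_1+D_2\le D_1+\rho_1 .$$
By~\eqref{eq:tight}, $r_3\ge2$ at $t_*$. Consequently $r_3=2$ on $(\sigma,t_*)$, so on this interval
\begin{equation}\label{eq:g4}
g_4\text{ is constant}\qquad\text{and}\qquad g_4+g_5<g_2+g_3<g_1+g_0 .
\end{equation}
We distinguish two cases.

{\em Case $\sigma=t_0$.} Here $r_2=2$ and $\dot g_2=D_0$ on $(t_0,t_*)$. By~\eqref{eq:g4}, $D_0+g_0>3g_4$, so $D_0>\frac52g_4$ and $g_2(t_0+s)>\frac52g_4s$. The quantity $P=2g_2-g_1-g_4$ satisfies
$$\dot P=g_3+2g_4-g_1-\varepsilon<2g_4-g_2 .$$
Its total increase is therefore at most $g_4\int_0^{4/5}(2-\frac52s)\,ds=\frac45g_4$. At $t_0$ we have $g_4=\xi+2g_2$, so $P=-g_1-\xi<g_0-g_1$. Together with~\eqref{eq:g4}, this yields
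$$P(t_*)<-\tfrac15g_1(t_0)+\tfrac95g_0(t_0)<0 .$$
On the other hand, \eqref{eq:xi} and~\eqref{eq:tight} give $P>g_2-g_3-2g_4>0$ at $t_*$, a contradiction.

{\em Case $\sigma>t_0$.} Here $\sigma$ is a switch $r_4:2\to1$, which requires $\rho_2>D_2+\lambda_2$ and in particular $r_6\ge1$. The preceding switch $r_4:1\to2$ is not tight, so Lemma~\ref{lem:tight} gives $\rho_2=D_3\le D_1+D_2$. Thus $\lambda_2<D_1$, which means that $r_2=3$ at $\sigma$. Since $r_2=2$ at $t_*$, there is a switch $r_2:3\to2$ at some $\sigma'\in(\sigma,t_*)$, and $r_2=2$ on $(\sigma',t_*)$.

At $\sigma'$ we have $g_2=w+g_5$. By~\eqref{eq:xi}, it follows that $g_2>g_1/2$ and
$$\rho_1>D_0+D_1=g_1+3g_2+w>5w+4g_5-g_0 .$$
If $r_5\le2$, then~\eqref{eq:rho} gives $\rho_1<4w+4g_5$, so $w<g_0$. If $r_5=3$, then $g_6+g_7+g_8<g_5$ gives $\rho_1<2w+5g_5+g_6$, so $2g_5>g_5+g_6>3w-g_0$. Set $Q=g_5+g_6-w$. In both cases,
$$g_2>\tfrac52w-3g_0,\qquad Q>2w-3g_0,\qquad Q>g_2-2w .$$
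The last two inequalities give $2Q>g_2-3g_0$, so $g_0$ is negligible with respect to both $g_2$ and $Q$. We conclude that
\begin{equation}\label{eq:slack}
g_4<0.45\,g_2\qquad\text{and}\qquad g_4+g_0<0.55\,Q\qquad\text{at }\sigma' .
\end{equation}
The first inequality persists on $(\sigma',t_*)$. On this interval $\dot g_2=D_0$, $\dot g_3=D_1$ and $\dot g_5\ge D_2$. Using~\eqref{eq:l0} and~\eqref{eq:g4}, we obtain
$$\dot Q\ge D_2-D_1>-g_2,\qquad \dot\xi=H+\varepsilon>g_2-g_4>0.55\,g_2 .$$
Since $Q(t_*)=0$, the increase of $\xi$ on $(\sigma',t_*)$ exceeds $0.55\,Q(\sigma')$. By~\eqref{eq:xi}, this increase is smaller than $g_4+g_0(\sigma')$. This contradicts~\eqref{eq:slack}.

\smallskip\noindent
{\em Step 4: $x_1$ converges.}
At large times $\dot x_1=x_0+x_2+x_3-3x_1$. If eventually $r_2=1$, then $x_2-x_1=Ce^{-4t}$ for a constant $C$, and $x_1>c_{-1}(x)$ gives
$$\dot x_1<(x_2-x_1)+(x_0-x_{-1})\le Ce^{-4t}-\dot x_0 .$$
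So $x_0+x_1+\frac C4e^{-4t}$ is decreasing, and $x_1$ converges. If eventually $r_2\ge2$, then $V=2x_1+x_2+x_3$ satisfies
$$\dot V\ge2S_0(x)+2S_1(x)-4V=4\,(c_0(x)-x_1)>0 .$$
So $V$ converges, and $\dot x_1=-5x_1+x_0+V$ shows that $x_1$ converges too. \qed
\end{proof}

We return to the original indices and collect these facts.

\begin{theorem}[Convergence]\label{th:main}
Let $k\le3$ and $n>k$. Every regular solution of~\eqref{eq:model} converges. In particular, the solution converges from almost every initial condition in $\real^n$. The limit consists of clusters of at least $k+1$ agents and of free agents, if any, placed as follows.
\begin{enumerate}
\item If $k=1$, there are no free agents.
\item If $k=2$, the free agents between two consecutive clusters divide the interval between these clusters into equal parts.
\item If $k=3$, the free agents form coincident pairs and singletons. Each pair lies midway between the two adjacent opinions. Each singleton is adjacent to a pair, and is twice as far from the adjacent opinion on the other side.
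\end{enumerate}
\end{theorem}
\begin{proof}
The first agent is clustered. For $k=1$, Lemma~\ref{lem:k2} shows that all agents are, which recovers the result of~\cite{CFR}. Let $k\in\{2,3\}$, and suppose that $x_1,\dots,x_j$ converge. If $j+1$ is clustered, she converges by Proposition~\ref{prop:clusters}. If $j$ is free, Lemma~\ref{lem:prop} applies. Otherwise, Lemma~\ref{lem:k2} or Lemma~\ref{lem:k3} applies. By induction the solution converges, and Proposition~\ref{prop:wp} gives the statement on almost every initial condition.

By the proof of Lemma~\ref{lem:prop}, the limit of a free agent is the average of a window of which she is an inner member. For $k=2$ this is Claim~2. For $k=3$, Claim~3 follows from~\eqref{eq:patterns} and its mirror image. \qed
\end{proof}

\subsection{Typical outcomes}

We now let $k$ be arbitrary again. We first show that free agents and large clusters do not require exceptional initial conditions.

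\begin{proposition}[Robust outcomes]\label{prop:open}
For each of the following outcomes, there are a population size and a nonempty open set of initial conditions that produce it, with the first and the last window being cliques.
\begin{enumerate}
\item For $k\ge2$: the solution converges and has a free agent.
\item For $k\ge1$ and $m\ge k+1$: some cluster other than the first and the last has exactly $m$ agents.
\end{enumerate}
\end{proposition}
\begin{proof}
In each example we fix the windows, solve the resulting linear system, and check that the inequalities $c_{a-1}(x)<x_i<c_a(x)$ hold at all times.

Claim~1, $k\ge3$: Let $b=\lfloor k/2\rfloor$. Place cliques at $0$ and at $K$. Between them, place $k-b$ agents at $u=b+\frac14e^{-t}$, using $W_K$, and $b$ agents at $u+1$, using $W_{K+1}$. This solves the linear system. The inequalities for the middle agents read
$$\frac{u+1}2<u<\frac K2<u+1<\frac{u+K}2,$$
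and they hold with margin at least $e^{-t}/8$, as do those for the cliques. Perturb the initial condition by at most $\eta$, with distinct opinions, and rescale so that the clique averages are again $0$ and $K$. The deviations in the cliques are $O(\eta e^{-Kt})$. The deviations $d$ of the middle agents satisfy $\dot d=-(I+\Lambda)d+O(\eta e^{-Kt})$, where $\Lambda$ is the Laplacian of the complete graph. So $d=O(\eta e^{-t})$, and all inequalities persist for small $\eta$. The middle agents converge to $b$ and $b+1$, and they are free.

Claim~1, $k=2$: Let $n=13$ and
$$x_1=x_2=x_3=0,\quad x_4=x_5=e^{-t},\quad x_6=2e^{-t}+e^{-2t},\quad x_7=10,$$
with $x_{14-i}=20-x_i$. The four groups displayed use $W_1$, $W_3$, $W_4$ and $W_6$, and the others use the symmetric windows. Perturb and rescale as before. The deviations are again $O(\eta e^{-t})$: the two pairs behave as the middle agents above, and each of agents $6,7,8$ satisfies $\dot d=-2d+O(\eta e^{-t})$. All inequalities have margin at least a constant times $e^{-t}$, except $x_4,x_5<c_3(x)$ and their mirror images. For these, $h=x_3+x_6-2x_5$ satisfies
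$$\dot h=-2h+(x_5-x_4)+\dot x_3=-2h+O(\eta e^{-3t}),$$
so $h=(1+O(\eta))e^{-2t}>0$. Agent $7$ converges to the midpoint of two clusters, and she is free.

Claim~2: Take $K$ agents with average $0$ and diameter less than $\eta<1/(4k)$. Add agents $K+1,\dots,m$ with $y_{j+1}-3y_j>1$ for $K\le j<m$. These inequalities imply $r_j=0$ for all $j\ge K$. They persist, because
$$\frac{d}{dt}(y_{j+1}-3y_j)=\sum_{l=j-k}^{j}(y_{l+1}-3y_l)>1-4k\eta>0 .$$
By~(A), no agent is free. Since the first member of a cluster eventually has $r_j=k$, there is only one cluster. Finally, add a remote clique on each side. \qed
\end{proof}

For $k=4$, the limit in Claim~1 is, up to scale, an equilibrium given in~\cite{CFR}. For $k=2$, it has the shape of the unstable equilibrium in~\cite{CFR}, with larger clusters. It attracts an open set because the two clusters contract slowly enough to keep the central agent attached to both.

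Let $m_i$ be the size of the cluster of agent $i$, with $m_i=0$ if she is free.

\begin{theorem}[Random initial opinions]\label{th:random}
For every $k\ge1$ there is a probability distribution $\pi_k$ on $\{0\}\cup\{k+1,k+2,\dots\}$ with the following properties. Let the initial opinions be independent with an arbitrary common density $f$, and let $n\to\infty$ with $k$ and $f$ fixed.
\begin{enumerate}
\item For every $m$, the fraction of agents with $m_i=m$ tends to $\pi_k(m)$ in probability.
\item For a uniformly chosen agent $i$, the quantity $n\sup_{t\ge0}|x_i(t)-x_i(0)|$ is bounded in probability.
\item We have $\pi_k(m)>0$ for all $m\ge k+1$, and $\pi_k(0)>0$ if and only if $k\ge2$.
\end{enumerate}
In particular, for $k\ge2$ the probability of converging to a clusterization tends to zero.
\end{theorem}
\begin{proof}
The solution is almost surely regular. Consider two initial cliques together with the agents between them. By Lemma~\ref{lem:clique} and the ordering of the windows, this group never has a neighbor outside itself. It evolves as a population on its own, within the interval that it initially spans. Distinct cliques have distinct limits. Hence, if there are two initial cliques on each side of $i$, then her cluster, if she has one, lies between the outer two. By affine invariance, $m_i$ is then a measurable function of the ratios of the initial gaps in the group delimited by these outer cliques.

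Consider now a doubly infinite configuration with independent exponential gaps of equal mean. Almost surely it has infinitely many cliques in both directions, and all its finite segments give regular solutions. The function just described assigns a value $M$ to the agent at the origin. Let $\pi_k$ be the law of $M$, which does not depend on the mean of the gaps.

Choose two distinct agents $i,j$ at random and condition on their initial opinions $u,u'$. Almost surely these are distinct Lebesgue points of $f$ at which $f$ is positive. Fix $\ell>0$, and magnify by $n$ the intervals of radius $\ell/n$ around $u$ and $u'$. The other opinions in these intervals converge in total variation to independent Poisson processes on $[-\ell,\ell]$, with intensities $f(u)$ and $f(u')$. Indeed, their numbers converge to independent Poisson variables, and $f(u+\cdot/n)\to f(u)$ in $L^1[-\ell,\ell]$, and likewise at $u'$. With probability tending to one as $\ell\to\infty$, each limit process, with the origin added, shows two cliques on each side of the origin.

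By dominated convergence, $(m_i,m_j)$ therefore converges in law to two independent copies of $M$. The fraction in Claim~1 has mean tending to $\pi_k(m)$ and variance tending to zero, which proves the claim. The same event confines agent $i$ forever within distance $\ell/n$ of $u$, which proves Claim~2.

With positive probability, the gaps around the origin reproduce a configuration from Proposition~\ref{prop:open}, with the desired agent at the origin and with outer gaps larger than the diameters of its two extreme cliques. This gives the positivity statements in Claim~3. Finally, $\pi_1(0)=0$ by Theorem~\ref{th:main}. \qed
\end{proof}

\section{Conclusion}\label{sect:outro}

The convergence observed in~\cite{CFR} for $k=3$ holds for populations of any size and almost every initial condition. Clusterization, instead, is typical of large random populations only when $k=1$. For every larger fixed $k$, a positive fraction of the agents stays between clusters forever. This marks a difference from the metric model, whose limits consist of groups that no longer interact~\cite{BHT}.

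Theorem~\ref{th:random} also qualifies the suggestion of~\cite{CFR} that limited attention stabilizes a society. On the large scale it does, since a typical agent moves by only $O(1/n)$ over all time. On the small scale, a positive fraction of the agents ends in clusters with more than $2k+1$ members, which by~\cite{CFR} can be split by arbitrarily small perturbations.

We have not proved convergence of the free agents for $k\ge4$, nor convergence from the null set of initial conditions without a regular solution. Lemmas~\ref{lem:switch} to~\ref{lem:limit} hold for every $k$, whereas both the propagation argument and the analysis of the first free agent use $k\le3$.

\end{document}
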